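# THE PRICE OF LOCAL EVIDENCE: ONE RANDOM BIT PER INSTANCE IS MINIMAX OPTIMAL FOR EC-MIL ACCURACY UNDER UNRESTRICTED CONTEXT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Evidence-context multiple instance learning (EC-MIL) writes the logits of a bag as a convex combination of instance-local evidence vectors, with weights that may depend on the whole bag. We ask how much predictive performance this form can cost, and which evidence minimizes the worst-case cost. We consider population risk, $C\ge2$ classes, bags of $n\ge2$ distinct instances, and streams of unlimited capacity. The worst-case excess classification error is exactly $(1-1/C)2^{1-n}$. One frozen random bit per instance achieves this value, and on an explicit sequence of hard tasks every asymptotically optimal evidence stream must, in the limit, split instances evenly between a class ranking and its reverse. If the weights must stay within a fixed ratio of one another, we determine the optimal error exponent, and the random bit again attains it. For binary cross-entropy we find the exact price, asymptotic to $\pi2^{-n}$ and achieved by logistic noise. For multiclass cross-entropy we determine the price up to polynomial factors and prove a sharp threshold at $n=2C$. The classification lower bound rests on a sharp inequality for independent random rankings.

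## 1 INTRODUCTION

Multiple instance learning (MIL) predicts a label for a bag of instances. In pathology and genomics, users also want to know which instances account for that label. Intrinsically interpretable models meet this need by writing the prediction as a sum of instance contributions (Javed et al., 2022; Early et al., 2024).

EC-MIL (Anonymous, 2027) imposes a particularly clean structure. An evidence stream scores each instance alone. A context stream sees the entire bag, but may only choose positive, normalized weights shared by all classes. Its authors report accuracy close to that of unconstrained backbones. Under assumptions on the fitted model, they also bound the error of the contributions by the excess bag-level cross-entropy.

This leaves open how large the excess risk must be. However powerful the context stream is, the logits lie in the convex hull of $n$ vectors, each chosen without seeing the others. A single assignment of evidence has to serve every bag. We call the largest excess risk that this restriction can force the *price of local evidence*.

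We compute this price. In the worst case, the best evidence turns out to be noise, whose role is to leave the context stream as many reachable outputs as possible. For bags of $n\ge2$ distinct instances and streams of unlimited capacity, our contributions are as follows:

- The price in classification error is exactly $(1-1/C)2^{1-n}$. We also characterize the class rankings of asymptotically optimal evidence on our hard tasks (Theorem 1).
- When context may modulate contributions only by factors in $[1-\lambda,1+\lambda]$, with $0<\lambda<1$, we determine the exact exponential rate of this price (Theorem 2).
- We compute the price in binary cross-entropy exactly (Theorem 3). For general $C$, it is exponentially small when $n\ge(2+\varepsilon)C$ and bounded away from zero when $n\le(2-\varepsilon)C$ (Theorem 4).

## 2 RELATED WORK

### 2.1 Interpretable Pooling and Output Bottlenecks

Attention pooling with a linear head averages instance scores (Ilse et al., 2018). Additive MIL (Javed et al., 2022) and conjunctive pooling (Early et al., 2024) expose signed contributions, and EC-MIL confines all interactions to the weights. Separately, the softmax and sigmoid bottlenecks describe what is lost when logits lie in a fixed low-dimensional subspace (Yang et al., 2018; Grivas et al., 2024). Our feasible set is instead a polytope that changes with the bag, and we optimize over all local rules for choosing its vertices.

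### 2.2 Explanations That Encode the Prediction

It is known that a selector can pass a label to a predictor through its selection (Jethani et al., 2021). The closest result to ours is due to Azzolin et al. (2026). They show that self-explainable graph networks can attain optimal risk by selecting an uninformative anchor when every input contains one anchor per class, and they extend this to blocks of nodes and to subgraphs. Schaffer et al. (2026) construct an optimal toy transformer whose patch explanations can be aligned, inverted, or uninformative.

Our upper bounds use this encoding idea, but need no anchors in the data. Manufacturing anchors by assigning each instance a random class fails with probability $(1-1/C)^n$. We reduce this to $(1-1/C)2^{1-n}$ and prove that no evidence stream has a better worst-case guarantee, even one tailored to the task.

### 2.3 Random Convex Hulls

Wendel (1962) computed the probability that a symmetric random hull contains the origin. Wagner & Welzl (2001) proved that this value is maximal among absolutely continuous laws; see also Hayakawa et al. (2023, Theorem 6). We use both results for multiclass cross-entropy. Classification requires a different inequality, because the hull only needs to meet a decision region. Lemma 1 supplies a sharp, dimension-free one, which to our knowledge is new.

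## 3 THE PRICE OF LOCAL EVIDENCE

### 3.1 Problem Formulation

Fix $n,C\ge2$. A *task* is a law of $(B,Y)$, where $B=\{x_1,\dots,x_n\}$ is a set of $n$ distinct points in some Euclidean space and $Y\in\{1,\dots,C\}$. An EC-MIL model has logits

$$z(B)=\sum_{i=1}^n\alpha_i(B)E(x_i),\qquad E(x)\in\mathbb R^C,\quad \alpha_i(B)>0,\quad\sum_i\alpha_i(B)=1. \tag{1}$$

Here $E$ is any measurable map and $\alpha$ is any measurable permutation-equivariant map. A vector in $\mathbb R^C$ *ranks* the classes by decreasing coordinate, with ties going to the smaller index. The model predicts the top class of $z(B)$ and reports the probabilities $\operatorname{softmax}z(B)$.

For the zero-one or cross-entropy loss $\ell$, define

$$\Delta_\ell(n,C)=\sup_{\text{tasks}}\ \inf_{E,\alpha}\ \big[\mathcal R_\ell(E,\alpha)-\mathcal R^*_\ell\big], \tag{2}$$

where $\mathcal R_\ell$ is population risk and $\mathcal R_\ell^*$ is Bayes risk. Both streams are chosen after the task. Logarithms are natural, $\sigma$ is the sigmoid, and $\mathrm{kl}$ is the relative entropy between Bernoulli laws.

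### 3.2 Random Evidence Streams

Partition the instance space into cubes of side $\delta$, attach an independent random seed to each cube, and let $E(x)$ depend on $x$ only through its seed. We call this *random evidence*. It is drawn without reference to labels and then frozen.

Random evidence *achieves* a value if, for every task, suitable context streams make the expected excess risk at most that value plus $o(1)$ as $\delta\to0$. Some draw is at least as good as the average, so any achieved value bounds (2) from above.

The probability that two instances of a bag share a cube tends to zero. On such bags we use uniform weights, so the conditional expected loss is bounded whenever the evidence is integrable. We may therefore calculate as if the $n$ seeds in each bag were independent.

### 3.3 A Context Stream That Carries the Label

Let the seeds $s(x)$ be uniform signs. Assign $C$ distinct numbers $a_c\in(-1,1)$ to the classes in uniformly random order, and put

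$$E_c(x)=2a_cs(x)-a_c^2. \tag{3}$$

With $t=\sum_i\alpha_is(x_i)$, the logits are $z_c=t^2-(t-a_c)^2$. Thus the model predicts the class whose $a_c$ is nearest to $t$, as in the standard parabolic lifting of nearest-neighbor search.

Let $f$ be any bag classifier and let $\bar s$ be the mean sign in the bag. If $|\bar s|<1$, choose

$$\alpha_i\propto1+\theta s(x_i),\qquad\theta=\frac{a_{f(B)}-\bar s}{1-a_{f(B)}\bar s}\in(-1,1). \tag{4}$$

Then $t=(\bar s+\theta)/(1+\theta\bar s)=a_{f(B)}$, so the prediction is $f(B)$. If all signs agree, the random order makes the prediction uniform over classes. The model therefore disagrees with $f$ with probability exactly $(1-1/C)2^{1-n}$.

### 3.4 Pairwise-Interaction Tasks

All our lower bounds use one construction. Fix distributions $p^0,\dots,p^{m-1}$ on the classes. In the task $\mathcal T_k$, the instances $X_i=(v_i,\tau_i)$ are independent and uniform on $\mathbb Z_m^k\times[0,1]$, and

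$$J=\sum_{i<j}\langle v_i,v_j\rangle\bmod m,\qquad Y\mid B\sim p^J. \tag{5}$$

The tags $\tau_i$ only make the instances distinct. The *deterministic* tasks have $m=C$ and $Y=J+1$.

## 4 THEORETICAL ANALYSIS

We first ask what it costs to predict a label, with unrestricted and then bounded context. We then ask what it costs to predict class probabilities.

### 4.1 The Exact Price of Predicting a Label

A class cannot be predicted if some other class outranks it at every instance. The following lemma shows how often this must happen. In the application, $A_{cb}$ is the event that class $c$ is ranked below class $b$.

**Lemma 1 (blocking inequality).** *Let $A_{cb}$, for distinct $c,b\in\{1,\dots,C\}$, be events in a probability space $(\Omega,\nu)$ with $A_{bc}=\Omega\setminus A_{cb}$. Draw $n\ge2$ independent points from $\nu$. Call $c$ blocked if one of the events $A_{cb}$ contains all $n$ points. Then*

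$$\sum_c\mathbb P(c\text{ is blocked})\ge(C-1)2^{1-n}. \tag{6}$$

*If equality holds, there is an event $A$ of probability $1/2$ such that every $A_{cb}$ equals $A$ or its complement, up to null sets.*

For example, $n$ voters with i.i.d. rankings leave at least $(C-1)2^{1-n}$ alternatives Pareto dominated in expectation. Using separating halfspaces, the hull of $n$ i.i.d. points misses at least that many of any $C$ disjoint compact convex sets in expectation, in every dimension.

**Theorem 1.** *For all $n,C\ge2$,*

$$\Delta_{01}(n,C)=\Big(1-\frac1C\Big)2^{1-n},$$

*and the random evidence (3) achieves this value. Moreover, suppose that the errors of a sequence of models on the deterministic tasks $\mathcal T_k$ converge to this value as $k\to\infty$. Then every limit point of the laws of their evidence rankings is uniform on one ranking and its reverse.*

### 4.2 Bounded Contextual Effects

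Anonymous (2027, Eq. 9) motivate their model by contextual factors in $[(1-\lambda)/(1+\lambda),1]$. Normalizing such factors gives the following restriction.

**Assumption A (bounded weight ratio).** For a fixed $0<\lambda<1$, every bag satisfies
$$\max_i\alpha_i\le K\min_i\alpha_i,\qquad K=\frac{1+\lambda}{1-\lambda}.$$

Let $\Delta^\lambda_{01}$ be the price when the infimum in (2) is restricted to these models. Put $I_\lambda=\mathrm{kl}\big(\frac{1+\lambda}2\,\|\,\frac12\big)\ge\lambda^2/2$.

**Theorem 2.** *For each $0<\lambda<1$ there is $c_\lambda>0$ such that, for all $n,C\ge2$,*

$$c_\lambda n^{-2}e^{-nI_\lambda}\le\Delta^\lambda_{01}(n,C)\le2e^{-nI_\lambda}.$$

*The random evidence (3), with sufficiently small $|a_c|$, achieves the upper bound.*

### 4.3 The Price of Predicting Probabilities

We return to unrestricted weights. Cross-entropy penalizes both confident errors and insufficient confidence, so the magnitude of the evidence now matters.

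**Theorem 3.** *For all $n\ge2$,*

$$\Delta_{\rm CE}(n,2)=\gamma_n:=2^{-n}\int_{-\infty}^\infty\frac{du}{\cosh u\,\cosh^{n-1}\!\big(u/(n-1)\big)}.$$

*In particular, $\gamma_n<\pi2^{-n}$ and $2^n\gamma_n\to\pi$. Random evidence achieves $\gamma_n$ when the margin $E_1-E_2$ has the logistic distribution function $F_*(t)=\sigma(t/(n-1))$. If the risks of a sequence of models on the deterministic binary tasks $\mathcal T_k$ converge to $\gamma_n$, then their evidence margins converge in distribution to $F_*$.*

With more classes, a segment can still cross every decision region, but it cannot approximate every probability vector. Let

$$W=\mathbb P\big(\mathrm{Bin}(n-1,\tfrac12)\le C-2\big).$$

**Theorem 4.** *For all $n,C\ge2$,*

$$\frac{W}{400C^4}\le\Delta_{\rm CE}(n,C)\le17n^2C^2W, \tag{7}$$

*and Gaussian random evidence achieves the upper bound. For each $0<\varepsilon<1$ there is $c_\varepsilon>0$ such that*

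$$\Delta_{\rm CE}(n,C)\ge c_\varepsilon\ \text{ if }n\le(2-\varepsilon)C,\qquad \Delta_{\rm CE}(n,C)\le5n^4e^{-\varepsilon^2n/18}\ \text{ if }n\ge(2+\varepsilon)C.$$

**Implications for EC-MIL.** For large bags, local evidence is a very weak restriction on accuracy. For the same reason, low risk alone cannot certify the evidence. In the construction of Theorem 3, the sign of each contribution to the margin is a fair coin over the draw of the evidence. The contributions nevertheless sum exactly to the margin, and the expected excess risk is below $\pi2^{-n}$ for small $\delta$. This is consistent with the recovery bound of Anonymous (2027), which places an additional sensitivity condition on the errors of the fitted model. Complete proofs are in Appendix A.

## 5 NUMERICAL ILLUSTRATION

Table 1 evaluates our formulas; it does not report experiments. The bag sizes are those of the synthetic tasks and of one CAMELYON16 slide in Anonymous (2027). For comparison with the second row, random class anchors fail with probability $0.99^{30}\approx0.74$.

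*Table 1: Excess risk achieved by random evidence on every task with $n$ distinct instances per bag.*

| $n$ | $C$ | Weights | Loss | Upper bound |
|---|---|---|---|---|
| 30 | 4 | unrestricted | zero-one | $1.4\times10^{-9}$ |
| 30 | 100 | unrestricted | zero-one | $1.9\times10^{-9}$ |
| 30 | 2 | unrestricted | cross-entropy | $3.0\times10^{-9}$ |
| 9,135 | any | $\lambda=0.05$ | zero-one | $2.2\times10^{-5}$ |

## 6 CONCLUSION AND LIMITATIONS

We determined the price of local evidence exactly for classification and for binary cross-entropy, and random evidence achieves both values. A small classification price needs a bag size independent of the number of classes. A vanishing cross-entropy price needs about two instances per class.

These are worst-case statements about representation. They do not show that training finds uninformative evidence, and informative evidence may well help when data or capacity is limited. Our lower bounds use tasks of growing dimension. Theorem 2 and Eq. (7) leave polynomial gaps, and the exact cross-entropy price for $C\ge3$ remains open.

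## A PROOFS

### A.1 Decoupling the Target from the Evidence

Write $\mathbf E=(E(X_1),\dots,E(X_n))$. On $\mathcal T_k$, its entries are i.i.d.

**Lemma 2.** *Fix $n,C,m$ and semialgebraic sets $S_0,\dots,S_{m-1}\subseteq(\mathbb R^C)^n$. As $k\to\infty$, uniformly over all evidence streams on $\mathcal T_k$,*

$$\mathbb P(J=j,\ \mathbf E\in S_j)=\frac1m\mathbb P(\mathbf E\in S_j)+o(1).$$

The proof combines Lindsey's inner-product estimate (see Chor & Goldreich, 1988) with rectangle approximation under bounded VC dimension (cf. Lovász & Szegedy, 2010).

*Proof.* By Fourier inversion on $\mathbb Z_m$, it suffices to prove that $\mathbb E[\chi(J)1_S(\mathbf E)]\to0$ uniformly, for each nontrivial character $\chi$ and each fixed semialgebraic $S$.

Let $\chi$ have order $r\ge2$. For measurable $|f|,|g|\le1$, Cauchy–Schwarz and character orthogonality give

$$\big|\mathbb E f(X_1)g(X_2)\chi(\langle v_1,v_2\rangle)\big|^2\le\mathbb E_{v_1}\big|\mathbb E_{X_2}g(X_2)\chi(\langle v_1,v_2\rangle)\big|^2\le\mathbb P(v_2\equiv v_2'\bmod r)\le2^{-k}, \tag{A1}$$

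where $v_2'$ is an independent copy of $v_2$.

The sections $\{e_1:(e_1,e_2,\dots,e_n)\in S\}$ form a class of finite VC dimension (van den Dries, 1998, Chapter 5). For every $\eta>0$ and every probability measure, such a class has an $\eta$-cover in symmetric difference of size at most $L$, where $L$ depends only on $\eta$ and the VC dimension (Haussler, 1995).

Take such a cover $U_1,\dots,U_L$ for the law of $E(X_1)$, and condition on $X_3,\dots,X_n$. Assign each $e_2$ to the first $U_l$ within $\eta$ of its section, obtaining a partition $V_1,\dots,V_L$. Then $1_S(\mathbf E)$ is within $\eta$ in conditional $L^1$ of

$$\sum_l1_{U_l}(E(X_1))\,1_{V_l}(E(X_2)).$$

Under this conditioning, $\chi(J)$ is $\chi(\langle v_1,v_2\rangle)$ times a unimodular function of $v_1$ and one of $v_2$. Thus (A1) gives $|\mathbb E[\chi(J)1_S(\mathbf E)]|\le\eta+L2^{-k/2}$. Let $k\to\infty$ and then $\eta\to0$. ∎

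### A.2 The Blocking Inequality

*Proof of Lemma 1.* Put $p_{cb}=\nu(A_{cb})$ and

$$m_c(\omega)=\max\{p_{cb}:\omega\in A_{cb}\},$$

with $\max\emptyset=0$. Conditioning on the first point gives

$$\mathbb P(c\text{ is blocked}\mid\omega_1)\ge m_c(\omega_1)^{n-1}. \tag{A2}$$

Set $N(t)=\sum_c\nu(m_c>t)$ and $w(t)=(n-1)t^{n-2}$. By (A2), the left side of (6) is at least $\int_0^1N(t)w(t)\,dt$.

Fix $t\in(1/2,1)$ different from every $p_{cb}$. Call $c$ *heavy* if $p_{cb}>t$ for some $b$, and *light* otherwise. Let $h(t)$ count the heavy classes. Each heavy class contributes at least $t$ to both $N(t)$ and $N(1-t)$.

If $c$ and $b$ are both light, then $p_{cb},p_{bc}\in(1-t,t)$. Every $\omega$ lies in $A_{cb}$ or $A_{bc}$, so at most one light class has $m_c(\omega)\le1-t$. The light classes therefore contribute at least $C-h(t)-1$ to $N(1-t)$. Hence

$$N(t)+N(1-t)\ge C-1+(2t-1)h(t).$$

Since $w$ is nondecreasing,

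$$\int_0^1Nw\ \ge\int_{1/2}^1w(1-t)\big[C-1+(2t-1)h(t)\big]\,dt\ \ge(C-1)2^{1-n}.$$

This proves (6).

Equality forces $h=0$ almost everywhere, so every $p_{cb}$ equals $1/2$. It also forces equality in (A2) almost surely. If $A_{cb}$ and $A_{cb'}$ differ on a set of positive measure, then (A2) is strict on their intersection, which must therefore be null. Thus any two events sharing a class are equal or complementary up to null sets. Any two pairs of classes are linked by a chain of intersecting pairs, which gives the last claim. ∎

### A.3 The Classification Price

*Proof of Theorem 1.* For the upper bound, apply Section 3.3 to a Bayes classifier $f$. Excess error is at most the probability of disagreeing with $f$.

For the lower bound, take any model on the deterministic task $\mathcal T_k$. Let $\nu$ be the law of the ranking of $E(X_1)$, let $A_{cb}$ be the rankings that place $c$ below $b$, and let $\Phi(\nu)$ be the left side of (6).

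The vectors ranking $c$ below $b$ form an open or closed halfspace. By convexity, a blocked class is never predicted. Being blocked is a semialgebraic condition on $\mathbf E$, so Lemmas 2 and 1 give, uniformly over models,

$$\mathcal R_{01}\ge\mathbb P(Y\text{ is blocked})=\Phi(\nu)/C+o(1)\ge(1-1/C)2^{1-n}+o(1).$$

The Bayes risk is zero, which proves the formula.

Finally, $\Phi$ is a polynomial on the simplex of laws on rankings. If the errors converge to the price, every limit point therefore gives equality in (6). By Lemma 1, the ranking is then constant on $A$ and on its complement, and every pairwise comparison differs between the two. ∎

### A.4 Bounded Weights

We need an elementary fact about $2\times2$ tables, for which we claim no novelty.

**Lemma 3.** *A positive $2\times2$ probability table with odds ratio $K^2$ has mutual information at most $I_\lambda$.*

*Proof.* Start from the product table with the same marginals. Add $x$ to the diagonal entries and subtract $x$ from the others. The mutual information $I$ and the log odds ratio $t$ satisfy $dI/dx=t$ and $dt/dx=\sum1/P_{ab}$. Hence

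$$I=\int_0^{2\log K}\frac{t\,dt}{\sum1/P_{ab}}.$$

Let $u=\sqrt{P_{00}P_{11}}$ and $v=\sqrt{P_{01}P_{10}}$. By AM–GM, $1\ge2(u+v)$ and $\sum1/P_{ab}\ge2(1/u+1/v)$. Multiplying gives $\sum1/P_{ab}\ge8+8\cosh(t/2)$, with equality for uniform marginals. In that case the final table has entries $(1\pm\lambda)/4$ and mutual information $I_\lambda$. ∎

*Proof of Theorem 2.* **Upper bound.** The mean $\bar s$ takes finitely many values. For sufficiently small $\max_c|a_c|$, Eq. (4) therefore gives $|\theta|\le\lambda$ whenever $|\bar s|<\lambda$. Use uniform weights on the other bags. Assumption A holds, and Chernoff's bound gives $\mathbb P(|\bar s|\ge\lambda)\le2e^{-nI_\lambda}$.

**Lower bound.** Use $\mathcal T_k$ with $m=2$ and $Y=J+1$. Put $\xi_i=E_1(X_i)-E_2(X_i)$, with positive and negative parts $\xi_i^\pm$, and define

$$S_+=\Big\{\sum\xi_i^+\ge K\sum\xi_i^-\Big\},\qquad S_-=\Big\{\sum\xi_i^->K\sum\xi_i^+\Big\}.$$

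Under Assumption A, class 2 cannot be predicted on $S_+$, and class 1 cannot be predicted on $S_-$. By Lemma 2, it suffices to prove, for arbitrary i.i.d. real $\xi_i$, that

$$\mathbb P(S_+)+\mathbb P(S_-)\ge2c_\lambda n^{-2}e^{-nI_\lambda}. \tag{A3}$$

Let $p=\mathbb P(\xi_1\ge0)$, and let $M$ count the nonnegative $\xi_i$. If $\max(p,1-p)\ge e^{-I_\lambda}$, the events $M=n$ and $M=0$ give (A3). Otherwise $p$ lies in a compact subinterval of $(0,1)$ depending only on $\lambda$.

By the intermediate value theorem, there are $p_1<p<p_2$ with

$$\frac{p_2(1-p_1)}{p_1(1-p_2)}=K^2,\qquad\mathrm{kl}(p_1\|p)=\mathrm{kl}(p_2\|p).$$

Write $p$ as a mixture of $p_1$ and $p_2$. The common divergence is the mutual information between the mixture component and the Bernoulli outcome. By Lemma 3, it is at most $I_\lambda$.

Set $i=\lfloor np_1\rfloor$ and $j=\lceil np_2\rceil$. The numbers $p_1,p_2$ also lie in a compact subinterval depending only on $\lambda$, so rounding changes $n\,\mathrm{kl}$ by $O_\lambda(1)$. The standard bound $\mathbb P(M=l)\ge e^{-n\,\mathrm{kl}(l/n\|p)}/(n+1)$ yields

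$$\min\{\mathbb P(M=i),\mathbb P(M=j)\}\ge c'_\lambda n^{-1}e^{-nI_\lambda}. \tag{A4}$$

Independently draw $j$ copies of $\xi_1$ conditioned on $\xi_1\ge0$, and $n-i$ copies of $-\xi_1$ conditioned on $\xi_1<0$. Call their sums $U$ and $V$, and arrange each sample on a circle. By averaging, the first has a window of length $i$ with sum $U'\le(i/j)U$. The second has a window of length $n-j$ with sum $V'\le\frac{n-j}{n-i}V$.

If both $U<KV'$ and $V\le KU'$, then

$$U<K^2\frac{i(n-j)}{j(n-i)}U\le U,$$

which is impossible. So $U\ge KV'$ or $V>KU'$. For fixed windows, these events have probabilities $\mathbb P(S_+\mid M=j)$ and $\mathbb P(S_-\mid M=i)$, respectively. Each circle has at most $n$ windows, so

$$\mathbb P(S_+\mid M=j)+\mathbb P(S_-\mid M=i)\ge1/n.$$

Together with (A4), this proves (A3). ∎

### A.5 Binary Cross-Entropy

*Proof of Theorem 3.* For measurable $F:\mathbb R\to[0,1]$, define

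$$\Psi(F)=\frac12\int\big[\sigma(t)(1-F(t))^n+\sigma(-t)F(t)^n\big]\,dt.$$

The bracket is strictly convex in $F(t)$. Its minimizer satisfies $(F/(1-F))^{n-1}=e^t$, so it is $F_*(t)$, and the minimum is

$$\frac{2^{-n}}{\cosh(t/2)\cosh^{n-1}\!\big(t/(2n-2)\big)}.$$

Thus $\Psi(F)\ge\Psi(F_*)=\gamma_n$, with equality only if $F=F_*$ almost everywhere. The estimates for $\gamma_n$ follow from $\int du/\cosh u=\pi$ and dominated convergence.

**Upper bound.** Let the margins $\xi_i$ be independent with law $F_*$, and put $p=\mathbb P(Y=1\mid B)$. The derivative of $t\mapsto\mathrm{kl}(p\|\sigma(t))$ is $\sigma(t)-p$, and its infimum is zero. Its minimum over $[\min\xi_i,\max\xi_i]$ therefore equals

$$\int\Big[(\sigma(t)-p)^+1_{\{t<\min\xi_i\}}+(p-\sigma(t))^+1_{\{t>\max\xi_i\}}\Big]dt.$$

We have $(\sigma(t)-p)^+\le(1-p)\sigma(t)$ and $(p-\sigma(t))^+\le p\,\sigma(-t)$. The expected minimum is thus at most

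$$(1-p)\int\sigma(t)(1-F_*(t))^n\,dt+p\int\sigma(-t)F_*(t)^n\,dt=\gamma_n,$$

because the two integrals are equal by symmetry. Mixing the minimizing weights with a fraction $\delta$ of uniform weights makes them positive, at an expected cost of $O(\delta)$.

**Lower bound and convergence.** Take any sequence of models on the deterministic binary tasks, and let $F_k$ be the distribution functions of their evidence margins. At bag margin $z$, the loss is $\int_{-\infty}^z\sigma(t)\,dt$ if $Y=2$, and $\int_z^\infty\sigma(-t)\,dt$ if $Y=1$. Hence

$$\mathcal R_{\rm CE}\ge\int\big[\sigma(t)\mathbb P(Y=2,\min\xi_i>t)+\sigma(-t)\mathbb P(Y=1,\max\xi_i\le t)\big]dt.$$

By Helly's selection theorem, every subsequence has a further subsequence on which $F_k$ converges pointwise to some $F$. Along it, Lemma 2 at each fixed $t$ and Fatou's lemma give

$$\liminf\mathcal R_{\rm CE}\ge\Psi(F)\ge\gamma_n.$$

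The Bayes risk is zero, so the price is $\gamma_n$. If the risks converge to $\gamma_n$, every such monotone limit $F$ equals $F_*$. ∎

### A.6 Counting the Cells Met by a Random Hull

Let $Q$ be the convex hull of $n$ i.i.d. points in $\mathbb R^d$. The theorem of Wagner & Welzl (2001) gives, for any absolutely continuous law and any fixed $h$,

$$\mathbb P(h\in\operatorname{int}Q)\le\mathbb P\big(\mathrm{Bin}(n-1,\tfrac12)\ge d\big). \tag{A5}$$

By Wendel (1962), equality holds if that law is also symmetric about $h$. Inequality (A5) extends to every law: add vanishing Gaussian noise, note that interior containment is an open condition, and apply Fatou's lemma.

Let $\kappa$ round each coordinate to the nearest element of $\{0,\dots,q-1\}$, with ties rounded up.

**Lemma 4.** *For any law and any $q\ge2$, with independent binomial variables,*

$$q^{-d}\,\mathbb E|\kappa(Q)|\le P_{q,d}:=\mathbb P\big(\mathrm{Bin}(n-1,\tfrac12)\ge\mathrm{Bin}(d,1-1/q)\big).$$

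*Proof.* We use the shattering induction of Pajor (1985) in multivalued form (cf. Haussler & Long, 1995). Let $S\subseteq\{1,\dots,d\}$ and $h\in\{\frac12,\dots,q-\frac32\}^S$. A subset $\mathcal A$ of the grid *shatters* $(S,h)$ if its points realize all sign patterns of $(a_j-h_j)_{j\in S}$. Every nonempty set shatters the empty pair.

We claim that $\mathcal A$ shatters at least $|\mathcal A|$ pairs. This is clear for $d=0$. For the induction step, slice $\mathcal A$ by its last coordinate. Suppose that $(S,h)$ is shattered by exactly the slices at levels $l_1<\dots<l_r$, where $r\ge1$. Then $\mathcal A$ shatters this pair and its $r-1$ extensions with last threshold $l_1+\frac12,\dots,l_{r-1}+\frac12$. Summing over $(S,h)$ and applying the induction hypothesis to each slice proves the claim.

If $\kappa(Q)$ shatters $(S,h)$, then for all small $\eta>0$ the coordinate projection $Q_S$ meets every open orthant centered at $h-\eta\mathbf 1$. By separation, that point is interior to $Q_S$. Fatou's lemma and (A5) bound the probability of this event by $\mathbb P(\mathrm{Bin}(n-1,\frac12)\ge|S|)$. There are $\binom ds(q-1)^s$ pairs with $|S|=s$. Sum over $s$ and divide by $q^d$. ∎

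### A.7 Multiclass Cross-Entropy

*Proof of Theorem 4.* **Upper bound.** Take $E(x)=(RG(x),0)$, where the seeds $G(x)$ are standard Gaussian in $\mathbb R^{C-1}$ and $R=n^2C^{3/2}$.

Fix a bag with conditional label law $p$, and put $p'=(1-2^{-n})p+2^{-n}\mathbf 1/C$. Then

$$\mathrm{KL}(p\|p')\le-\log(1-2^{-n})\le2^{1-n}\le W.$$

The vector $\zeta=(\log(p'_c/p'_C))_{c<C}$ has coordinates of absolute value at most $\log(C2^n)\le nC$. Hence $|\zeta|/R\le1/n$.

Let $H$ be the event that $\zeta$ is not interior to the hull of the points $RG(x_i)$. Outside $H$, use the maximum-entropy weights representing $\zeta$. These are positive and give the prediction $p'$. On $H$, use uniform weights.

Shifting all $n$ Gaussians by $-\zeta/R$ has a likelihood ratio whose $L^n$ norm is $\exp\big(n(n-1)|\zeta|^2/(2R^2)\big)\le e^{1/2}$. Wendel's equality, Hölder's inequality, and $W\ge2^{-n}$ give

$$\mathbb P(H)\le e^{1/2}W^{1-1/n}\le4W.$$

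On $H$, the loss is at most $\log C+2R|\bar G|$, where $\bar G$ is the mean seed. Each coordinate of $\bar G$ is $N(0,1/n)$ and has $L^n$ norm at most one. Minkowski's inequality gives $(\mathbb E|\bar G|^n)^{1/n}\le\sqrt C$, and Hölder's inequality gives $\mathbb E[1_H|\bar G|]\le8W\sqrt C$. The expected excess is therefore at most

$$W(1+4\log C+16n^2C^2)\le17n^2C^2W.$$

If $n\ge(2+\varepsilon)C$, then $(n-1)/2-(C-2)\ge\varepsilon n/6$. Hoeffding's inequality gives $W\le e^{-\varepsilon^2n/18}$, and $17n^2C^2\le5n^4$.

**A general lower bound.** Fix $q\ge2$. Designate $\lceil C/q\rceil$ classes as references. Assign each of the remaining $d=C-\lceil C/q\rceil$ classes $j$ a reference $j'$, using each reference at most $q$ times. Define the linear map $u_j(z)=q(z_j-z_{j'})$.

For $g\in\{0,\dots,q-1\}^d$, let $p^g$ have logit $g_j/q$ on each nonreference class $j$ and logit zero on the references. Then $p_c^g\ge1/(3C)$ for all $c$.

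For a logit vector $z$, put $y_c=\log(\operatorname{softmax}(z)_c/p^g_c)$. We have

$$u_j(z)-g_j=q(y_j-y_{j'}),\qquad\mathrm{KL}(p^g\|\operatorname{softmax}z)=\sum_cp_c^g(e^{y_c}-1-y_c).$$

If $\kappa(u(z))_j\ne g_j$, then $|y_j|$ or $|y_{j'}|$ is at least $1/(4q)$. A class with $|y_c|\ge1/(4q)$ has $e^{y_c}-1-y_c\ge1/(48q^2)$ and accounts for at most $q$ such coordinates. Writing $d_H$ for Hamming distance,

$$\mathrm{KL}(p^g\|\operatorname{softmax}z)\ge\frac{d_H(\kappa(u(z)),g)}{144q^3C}. \tag{A6}$$

Use these $m=q^d$ distributions in $\mathcal T_k$, and let $Q$ be the hull of the points $u(E(X_i))$. For an integer $r\ge0$, the event $d_H(\kappa(Q),g)>r$ is semialgebraic in $\mathbf E$ by the Tarski–Seidenberg theorem. By Lemma 4, its probability averaged over $g$ is at least $1-V_rP_{q,d}$, where $V_r$ is the size of a Hamming ball of radius $r$. Since $u(z(B))\in Q$, Lemma 2 and (A6) give

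$$\Delta_{\rm CE}(n,C)\ge\frac{r+1}{144q^3C}\,\big(1-V_rP_{q,d}\big). \tag{A7}$$

**The lower bound in (7).** Take $q=C$ and $r=0$. Then $d=C-1$ and

$$1-P_{q,d}\ge(1-1/C)^{C-1}W\ge W/e.$$

Substitute this into (A7) and use $144e<400$.

**Below the threshold.** Suppose that $n\le(2-\varepsilon)C$, and take $q=\lceil8/\varepsilon\rceil$. For $C\ge4/\varepsilon$,

$$d(1-1/q)-\frac{n-1}2\ge\frac{\varepsilon C}4-\frac12\ge\frac{\varepsilon C}8.$$

The two binomials in $P_{q,d}$ involve at most $3C$ trials, so Hoeffding's inequality gives $P_{q,d}\le e^{-\varepsilon^2C/96}$.

Choose $\rho\in(0,1)$, depending only on $\varepsilon$, with $\rho\log(eq/\rho)\le\varepsilon^2/192$. For $r=\lfloor\rho C\rfloor$ we have $V_r\le(eq/\rho)^{\rho C}$, and hence $V_rP_{q,d}\le e^{-\varepsilon^2C/192}$. For all sufficiently large $C$, (A7) gives

$$\Delta_{\rm CE}(n,C)\ge\frac{\rho}{288q^3}.$$

Only finitely many pairs $(n,C)$ with $n\le(2-\varepsilon)C$ remain, and each has a positive price by (7). Taking the minimum gives $c_\varepsilon$. ∎
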